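# Feedback Stabilization over Commutative Rings with no Right-Coprime Factorizations at Prescribed Numbers of Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a commutative ring $\mathcal A$, let $T(\mathcal A)$ be the set of those $m$ for which some stabilizable causal plant with $m$ inputs has no right-coprime factorization. We determine which sets occur as $T(\mathcal A)$ for complex algebras. The answer is a divisibility condition involving the James numbers. Every set satisfying it is realized by an integral domain over any given subfield of $\mathbb C$. For general commutative rings, it follows that coprime factorizability need only be tested at even numbers of inputs, and that no even number can be left out.

## 1 Introduction

Mori [10] generalized Anantharam's example [1] to a condition under which a stabilizable single-input single-output plant has no coprime factorization. He closed by asking for a characterization of the rings over which stabilizable plants have doubly coprime factorizations. In this paper, we determine how far a test on plants with restricted numbers of inputs can go towards such a characterization.

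For every even $m$, we construct a regular Noetherian domain containing $\mathbb R$ over which right-coprime factorizability fails for $m$ inputs and for no other number of inputs. No commutative ring behaves in this way for odd $m$. More generally, we find all the possible sets of failures for complex algebras. In algebraic terms, we classify the sets of ranks of the nonfree finitely generated projective modules over such algebras (without nontrivial idempotents).

## 2 Preliminaries

We use the setting of [10, 11]. The commutative ring $\mathcal A$ has total ring of fractions $\mathcal F$, and $\mathcal Z$ is a prime ideal containing all zerodivisors. In particular, the only idempotents of $\mathcal A$ are $0$ and $1$. Projective modules are always finitely generated.

A *causal plant* with $m$ inputs and $n$ outputs is an $n\times m$ matrix $P$ over $\mathcal A_{\mathcal Z}\subset\mathcal F$. It is *stabilizable* if, for some $C\in\mathcal F^{m\times n}$, the matrix $E_m+CP$ is invertible over $\mathcal F$ and

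$$\Pi=\begin{bmatrix}E_m\\ P\end{bmatrix}(E_m+CP)^{-1}\begin{bmatrix}E_m& C\end{bmatrix}$$

is over $\mathcal A$. Here $E_m$ is the identity matrix. The blocks of $\Pi$ are the four usual closed-loop matrices, up to signs and an identity summand. A *right-coprime factorization* is $P=ND^{-1}$ with $XD+YN=E_m$ and $N,D,X,Y$ over $\mathcal A$.

Let $T(\mathcal A)$ be the set of $m\ge1$ such that some stabilizable causal plant with $m$ inputs has no right-coprime factorization. By transposition, the same set governs outputs and left-coprime factorizations. Thus $T(\mathcal A)$ is empty exactly when all stabilizable causal plants have doubly coprime factorizations.

The following is a form of the known correspondence between plants and modules [11, 12, 14].

**Proposition 2.1.** *The set $T(\mathcal A)$ is the set of ranks of the nonfree projective $\mathcal A$-modules. In particular, it does not depend on $\mathcal Z$.*

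**Proof.** If $P$ is stabilizable, then $\Pi$ is an idempotent whose image is the graph $\{(u,Pu)\}\cap\mathcal A^{m+n}$. The graph is therefore a direct summand of rank $m$. The columns of $\begin{bmatrix}D\\N\end{bmatrix}$ are a basis of it exactly when $ND^{-1}$ is a right-coprime factorization of $P$.

Conversely, let $M$ be projective of rank $m$. Choose $i:M\to\mathcal A^n$ and $p:\mathcal A^n\to M$ with $pi=1$. Choose also $\alpha:\mathcal A^m\to M$ and $\beta:M\to\mathcal A^m$ which are invertible over the local ring $\mathcal A_{\mathcal Z}$. Put $P=i\beta^{-1}$ and $C=\alpha^{-1}(1-\alpha\beta)p$. Then $E_m+CP=(\beta\alpha)^{-1}$, and

$$\Pi=\begin{bmatrix}\beta\\ i\end{bmatrix}\begin{bmatrix}\alpha&(1-\alpha\beta)p\end{bmatrix}.$$

The product in the opposite order is the identity of $M$. So $P$ is causal and stabilizable, and its graph is isomorphic to $M$. $\square$

Put $\lambda(\gamma)=\gamma^{-1}\log(1+\gamma)$. Atiyah and Todd [3] showed that, for $s\in\mathbb Z$,

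$$\lambda^s\text{ has integer coefficients modulo }\gamma^\ell\iff J_\ell\mid s. \tag{1}$$

Here $J_\ell$ is the *James number*. Its prime factors are the primes $p\le\ell$, and

$$v_p(J_\ell)=\max\{i+v_p(i):1\le i\le(\ell-1)/(p-1)\}.$$

Thus $J_2=2$, $J_3=J_4=24$ and $J_5=2880$.

## 3 Mori's Result and Its Limits

### 3.1 Mori's Result

Proposition 3.1 of [10] gives a sufficient condition for $1\in T(\mathcal A)$. The models treated there are $\mathbb Z[\sqrt5\,i]$ and $\mathbb R[x^2,x^3]$. Quadrat [12] later described stabilizability by projectivity and coprime factorizability by freeness. This description does not say how failures at different numbers of inputs depend on one another.

The closest results on that question concern individual stably free modules, whose universal examples were studied by Raynaud [13]. The theorem of Atiyah and Todd [3] obstructs free summands of modules with $M\oplus\mathcal A$ free. Suter [15] over $\mathbb C$, and Gant [8] in most cases over any field, obstructed free summands when the free complement has larger rank. In the positive direction, Gant and Williams proved the following.

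**Proposition 3.1** ([9]). *Let $\mathcal A$ contain an algebraically closed field of characteristic zero. If $M\oplus\mathcal A\simeq\mathcal A^b$, $2\le\ell<b$ and $J_\ell\mid b$, then $M$ has a free direct summand of rank $\ell-1$.*

These results concern one module at a time. To prescribe $T(\mathcal A)$, we must control all the projective modules over one ring.

### 3.2 A Classification

A *run* of a set $T$ of positive integers is a maximal subset of consecutive integers. We call $T$ *admissible* if either $T$ consists of all positive integers, or $1\notin T$ and

$$J_{b-a}\nmid b\quad\text{for every finite run }\{a+1,\dots,b-1\}\text{ of }T.$$

**Theorem 3.1.**

1. *If $\mathcal A$ contains an algebraically closed field of characteristic zero, then $T(\mathcal A)$ is admissible.*
2. *Let $T$ be admissible and $k$ a subfield of $\mathbb C$. Then $T=T(\mathcal A)$ for some integral domain $\mathcal A\supset k$. If $T$ is finite or cofinite, then $\mathcal A$ can be chosen regular, Noetherian and of finite Krull dimension.*

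Part 2 is the main work and is proved in Section 4.

**Proof of Theorem 3.1, part 1.** If $M$ is nonfree of rank one, then $M\oplus\mathcal A^{m-1}$ has determinant $M$. It is therefore nonfree for every $m$.

Now let $1\notin T(\mathcal A)$, and let $\{a+1,\dots,b-1\}$ be a finite run. Then $a\ge1$, and all projective modules of ranks $a$ and $b$ are free. Take $M$ nonfree of rank $b-1$, so that $M\oplus\mathcal A\simeq\mathcal A^b$. If $J_{b-a}\mid b$, then Proposition 3.1 writes $M$ as the sum of a free module and a module of rank $a$. Hence $M$ is free, a contradiction. $\square$

**Corollary 3.1.** *For a set $S$ of positive integers, the following are equivalent.*

1. *The set $S$ contains every even positive integer.*
2. *Over every ring $\mathcal A$ as in Section 2, if all stabilizable causal plants whose number of inputs lies in $S$ have right-coprime factorizations, then all stabilizable causal plants have doubly coprime factorizations.*

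**Proof.** If $S$ omits an even number $m$, apply part 2 of the theorem to the admissible set $\{m\}$.

Conversely, suppose that $T(\mathcal A)$ contains no even number. The determinant argument gives $1\notin T(\mathcal A)$. A projective module of odd rank $m\ge3$ is then the kernel of a unimodular row $(\alpha_1,\dots,\alpha_{m+1})$. This kernel contains the unimodular vector $(-\alpha_2,\alpha_1,\dots,-\alpha_{m+1},\alpha_m)^t$. So it is the sum of $\mathcal A$ and a module of even rank, and is free. $\square$

The corollary does not depend on Proposition 3.1.

**Example 3.1.** Every set of even numbers is admissible. In particular, for even $m$ there is a domain over which a stabilizable causal plant can lack a doubly coprime factorization, but only if it has exactly $m$ inputs or exactly $m$ outputs. By contrast, Mori's condition forces $T(\mathcal A)$ to consist of all positive integers. It thus detects only one of uncountably many possible sets.

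**Example 3.2.** The sets $\{23\}$, $\{22,23\}$ and $\{21,22,23\}$ do not occur for complex algebras. The sets $\{20,21,22,23\}$ and $\{25,26\}$ do.

## 4 Nonfreeness and Construction of the Rings

We start with universal modules of the desired ranks and adjoin bases to all modules of the other ranks. Each new basis creates new modules, so the process must be repeated. The difficulty is to show that the original modules never become free.

Iterating generic constructions while following an invariant is familiar from Merkurjev's work on the $u$-invariant [16]. The device that makes our rings Noetherian is a variant of Claborn's [6].

### 4.1 Nonfreeness

Fix $d\in\{1,2,\dots,\infty\}$. Let $\mathcal B$ be the coordinate ring of a smooth, geometrically integral affine variety. We use two kinds of extension of $\mathcal B$.

* A *frame step of rank $f$* is $\mathcal B[U,V]/(UV-\Pi,\ VU-E_f)$, where $\Pi$ is an idempotent matrix of rank $f$ and $U,V$ are matrices of indeterminates. Its spectrum is the bundle of bases of $\operatorname{im}\Pi$. This is a principal $GL_f$-bundle and an open subset of a vector bundle.
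* A *deletion step*, allowed only when $d<\infty$, is $\mathcal B[z_1,\dots,z_s]/(\sum p_iz_i-1)$, where $(p_1,\dots,p_s)$ has height greater than $d$ or is the unit ideal. Its spectrum is a bundle of affine spaces over the complement of the zero set of the $p_i$.

A *tower* over a variety $X$ is a variety obtained from $X$ by finitely many steps. Its *ranks* are those of its frame steps.

In Sections 4.1–4.3 the base field is $\mathbb C$, and varieties carry the usual topology. A deletion step removes a set of real codimension at least $2d+2$. It therefore changes neither homotopy nor cohomology in degrees at most $2d$.

Let $V(n,f)=GL_n/GL_f$ be the variety of pairs $(\alpha,\beta)$ of matrices of sizes $(n-f)\times n$ and $n\times(n-f)$ with $\alpha\beta=E_{n-f}$. Its *universal module* is $\ker\alpha$, of rank $f$. Let $G_r$ be the variety of idempotent $2r\times2r$ matrices of rank $r$. Its universal module is the image of the idempotent.

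**Proposition 4.1.** *Let $Y$ be a tower over $X$, and let $M$ be the pullback to $Y$ of the universal module.*

1. *Let $X=G_r$ and $d\ge r$. If all ranks of the tower are less than $r$, then $M$ is not stably free.*
2. *Let $X=V(b,b-1)$ and $d\ge b$. Suppose that $1\le a<b-1$ and $J_{b-a}\nmid b$. If no rank of the tower lies strictly between $a$ and $b$, then $M$ is not free.*
3. *Let $X=V(r+2,r)$, $r\ge2$ and $d\ge2r+2$. If neither $r$ nor $r+1$ is a rank of the tower, then $M$ is not free.*

**Proof of part 1.** The space $G_r$ is homotopy equivalent to the Grassmannian of $r$-planes in $\mathbb C^{2r}$. The fibre of its classifying map to $BU(r)$ is $U(2r)/U(r)$, which is $2r$-connected. Hence $\pi_{2r}(G_r)$ maps onto $\pi_{2r}(BU(r))=\pi_{2r}(BU)=\mathbb Z$.

The group $\pi_{2r-1}(U(f))$ is finite for $f<r$. So the image of $\pi_{2r}(Y)$ has finite index in $\pi_{2r}(G_r)$. Thus the map $Y\to BU$ defined by $M$ is not null-homotopic. $\square$

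### 4.2 An Integrality Obstruction

We recall some standard facts on Stiefel manifolds (see [17]). The ring $H^*(V(n,f);\mathbb Z)$ is the exterior subalgebra of $H^*(GL_n;\mathbb Z)$ on $x_{f+1},\dots,x_n$. The class $x_j$ has degree $2j-1$, is primitive, and transgresses to the Chern class $\pm c_j$. We choose its sign so that it restricts on $\Sigma(\mathbb{CP}^{n-1}_+)\subset U(n)$ to the suspension of $t^{j-1}$, where $t$ generates $H^2(\mathbb{CP}^{n-1})$. We put $x_j=0$ for $j>n$. These classes are compatible with increasing $n$. Modulo 2,

$$Sq^{2i}x_j=\binom{j-1}{i}x_{j+i},\qquad Sq^{2i+1}x_j=0. \tag{2}$$

For a map $h:Y\to V(n,f)$ and $j>f$, write $x_j(h)=h^*x_j$. By primitivity, any map $g:Y\to GL_n$ satisfies

$$x_j(g\cdot h)=x_j(g)+x_j(h). \tag{3}$$

Now let $g_0:Y\to X=V(b,r)$ be a tower. The variety $X$ is a bundle of affine spaces over an open subset of an affine space. By localization and homotopy invariance, $K_0=\mathbb Z$ on $X$ and on every stage of the tower. So all projective modules on these varieties are stably free.

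The $l$-th frame step, of rank $f_l$, is therefore the pullback of $GL_{n_l}\to V(n_l,f_l)$ along a morphism $h_l$ defined on the preceding stage. We obtain morphisms $g_l:Y\to GL_{n_l}$ with

$$x_j(g_l)=x_j(h_l)\qquad(j>f_l). \tag{4}$$

The *generators of weight $j$* are $x_j(g_0)$, if $r<j\le b$, and the classes $x_j(g_l)$ with $l\ge1$ and $j\le f_l$.

**Lemma 4.1.** *In degrees at most $2d$, the cohomology of $Y$ over $\mathbb Z$ or $\mathbb F_2$ is the exterior algebra on the generators. If $h:Y\to V(n,f)$ is a morphism of varieties and $f<j\le d$, then $x_j(h)$ is an integral linear combination of the generators of weight $j$.*

**Proof.** The first statement follows from the Leray–Hirsch theorem, applied at each frame step.

By [7, Théorème 9.1.5], the class $x_j$ spans a Hodge substructure $\mathbb Q(-j)$. A product of $s$ distinct generators which has degree $2j-1$ therefore spans a copy of $\mathbb Q(-j-(s-1)/2)$. The mixed Hodge structure $H^{2j-1}(Y;\mathbb Q)$ is the direct sum of these lines. Since $h^*$ preserves mixed Hodge structures, only products with $s=1$ occur in $x_j(h)$. $\square$

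Fix a finite $w\le d$. Let $Q$ be the rational vector space whose basis is the set of generators of weight at most $w$. For a morphism $h:Y\to V(n,f)$ and $i>f$, define

$$\kappa_i(h)=\sum_{j=i}^{w}s_{ij}\,x_j(h)\in Q,\qquad\text{where}\quad (e^t-1)^{i-1}=\sum_{j\ge i}s_{ij}t^{j-1}.$$

Replace each generator $x_j(g_l)$, $l\ge0$, by $\kappa_j(g_l)$. Since $s_{jj}=1$, this change of basis of $Q$ is unitriangular with respect to weight. Let $L$ be the lattice spanned by the new basis.

**Lemma 4.2.** *Every $\kappa_i(h)$ belongs to $L$.*

**Proof.** We may assume $i\le n$. Restriction from $V(n,i-1)$ to $\Sigma(\mathbb{CP}^{n-1}/\mathbb{CP}^{i-2})$ is onto in integral cohomology. Both spaces have torsion-free cohomology, so it is also onto in topological $K$-theory. Hence there is $\xi_i\in K^1(V(n,i-1))$ with

$$\operatorname{ch}\xi_i=\sum_j s_{ij}x_j+\text{decomposable terms}.$$

Its term of lowest degree is $x_i$. We pull $\xi_i$ back to $V(n,f)$.

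The cohomology of $Y$ is torsion-free in degrees at most $2d$. In this range, the lowest nonzero term of any Chern character is therefore integral [2]. Consider products of an odd number of distinct classes $g_l^*\xi_j$ attached to generators. By Lemma 4.1, the lowest terms of their characters form an integral basis of the odd cohomology in this range.

Subtracting lowest terms successively, we find that $\operatorname{ch}h^*\xi_i$ agrees through degree $2w-1$ with the character of an integral combination of these products. Reduction modulo decomposable classes gives the lemma. $\square$

From now on, $\gamma=e^t-1$, so that $t=\gamma\lambda(\gamma)$.

**Lemma 4.3.** *Let $1\le a<r<b\le d$. Suppose that no rank of the tower lies strictly between $a$ and $b$, and that $M$ is free. Then, for $a\le i<b$, the part of $(e^t-1)^i$ in degrees $r,\dots,b-1$ is congruent modulo $t^b$ to an integral combination of $\gamma^r,\dots,\gamma^{b-1}$.*

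**Proof.** A basis of $M$ lifts $g_0$ to a morphism $h:Y\to GL_b$. Take $w=b$. The vector $\kappa_{i+1}(h)\in L$ has no component of weight at most $a$. By triangularity, it is an integral combination of basis vectors $\kappa_j(g_l)$ with $j>a$.

If $l\ge1$ occurs here, then $f_l>a$, and hence $f_l\ge b$. So $\kappa_j(g_l)$ involves only the generators of step $l$.

Project $Q$ onto the span of $x_{r+1}(g_0),\dots,x_b(g_0)$ along the other generators. This kills all the terms with $l\ge1$. It sends $x_j(h)$ to $x_j(g_0)$ for $j>r$, and to zero for $j\le r$. Identifying $x_j(g_0)$ with $t^{j-1}$ gives the assertion. $\square$

**Proof of Proposition 4.1, part 2.** Suppose that $M$ is free. By Lemma 4.3 with $r=b-1$, the coefficient of $t^{b-1}$ in $(e^t-1)^i$ is an integer for $a\le i<b$. This coefficient is

$$\operatorname{Res}\frac{(e^t-1)^i\,dt}{t^b}=\operatorname{Res}\frac{\gamma^{i-b}\lambda^{-b}\,d\gamma}{1+\gamma}.$$

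So $(1+\gamma)^{-1}\lambda^{-b}$, and hence $\lambda^{-b}$, is integral modulo $\gamma^{b-a}$. By (1), $J_{b-a}\mid b$, a contradiction. $\square$

**Proof of Proposition 4.1, part 3, when $24\nmid r-1$.** Put $q=r-1$ and suppose that $M$ is free. Apply Lemma 4.3 with $a=i=q$ and $b=q+3$. It shows that $\gamma^q-t^q$ is an integral polynomial in $\gamma$ modulo $\gamma^{q+3}$. So $\lambda^q$ is integral modulo $\gamma^3$, and (1) gives $24\mid q$, a contradiction. $\square$

### 4.3 A Secondary Obstruction

The integrality obstruction vanishes when $24\mid r-1$. The same congruence class is exceptional in [8, Theorem 1]. We treat it by an unstable secondary argument in the spirit of Brown and Peterson [5].

**Lemma 4.4.** *Let $q$ be a positive multiple of $8$, let $r=q+1$, and let $n\ge2r+3$. Let $h:Y\to V(n,q)$ be a map from a connected finite complex, and take cohomology over $\mathbb F_2$. Suppose that $x_r(h)=0$. If $q\equiv8\pmod{16}$, suppose also that $x_{r+4}(h)=0$. Then*

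$$x_{r+1}(h)\,x_{r+2}(h)\in\sum_{i>0}Sq^iH^*(Y).$$

**Proof.** *Step 1: a relative product.* The space $V(n,q)$ is the homotopy fibre of $BU(q)\to BU(n)$. Using mapping cylinders, we obtain from $h$ a simplicial complex $B\simeq BU(n)$ with subcomplexes $B_+\simeq BU(q)$ and $B_-\simeq\text{point}$, such that $B_+\cap B_-\simeq Y$. We identify this intersection with $Y$. Put

$$R=H^*(B)=\mathbb F_2[c_1,\dots,c_n],\qquad \mathfrak m=H^*(B,B_-)=(c_1,\dots,c_n),$$
$$I=H^*(B,B_+)=(c_r,\dots,c_n),\qquad W=H^*(B,B_+\cup B_-).$$

The sequence of the triple $(B,B_+\cup B_-,B_+)$ reads

$$I^{p-1}\longrightarrow\tilde H^{p-2}(Y)\xrightarrow{\ \delta\ }W^p\longrightarrow I^p\xrightarrow{\ \sigma\ }\tilde H^{p-1}(Y).$$

Its maps commute with the Steenrod squares, and $\sigma c_j=x_j(h)$. For even $p$, the map $\delta$ is injective, since $I^{p-1}=0$.

The relative cup product $*:I\times\mathfrak m\to W$ is $R$-bilinear and satisfies the Cartan formula. We need the following identity, of a type found in [4]:

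$$\alpha*\beta+\beta*\alpha=\delta(\sigma\alpha\cdot\sigma\beta)\qquad(\alpha,\beta\in I). \tag{5}$$

To prove it, represent $\alpha,\beta$ by cocycles $\alpha_\pm,\beta_\pm$ vanishing on $B_\pm$. Write $\alpha_++\alpha_-=\partial\theta$ and $\beta_++\beta_-=\partial\theta'$, where $\partial$ is the coboundary. Then $\theta|_Y$ and $\theta'|_Y$ represent $\sigma\alpha$ and $\sigma\beta$. By commutativity of the cup product, the left side of (5) is represented by

$$\alpha_+\beta_-+\alpha_-\beta_+=\partial(\alpha_+\theta'+\theta\beta_+).$$

The cochain in parentheses vanishes on $B_+$ and equals $\partial(\theta\theta')$ on $B_-$. This gives (5).

*Step 2: a lift of Wu's formula.* Let $\tilde I$ be the free $R$-module on $e_r,\dots,e_n$, with $\deg e_j=2j$. Put $c_0=1$, and $c_j=e_j=0$ for $j>n$. Define squares on $\tilde I$ by the Cartan formula and

$$Sq^{2i}e_j=\sum_{s=0}^{i}\binom{j-i+s-1}{s}c_{i-s}e_{j+s},\qquad Sq^{2i+1}e_j=0. \tag{6}$$

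Negative upper entries are allowed in the binomial coefficients.

These squares satisfy the Adem relations. Indeed, let $\xi$ and $\eta$ be the universal bundle and the Hopf line bundle on $BU(n)\times\mathbb{CP}^{n-r}$. Choose $\nu\ge0$ congruent to $r-1-n$ modulo a power of $2$ exceeding $n$. Up to a shift of degree, $\tilde I$ is the reduced cohomology of the Thom space of $(\xi\otimes\eta)\oplus\nu\eta$, with $e_j$ equal to $t^{j-r}$ times the Thom class. There the total square is $Sq\,e_j=e_j\sum_l c_l(1+t)^{j-1-l}$, which is (6).

The $R$-linear map $\tilde I\to I$ given by $e_j\mapsto c_j$ commutes with the squares. For $i\le j$ this is Wu's formula. For $i>j$, the image of the sum in (6) is $\sum_s\binom{i-j}{s}c_{i-s}c_{j+s}$. This vanishes by the symmetry $s\leftrightarrow i-j-s$, since a middle binomial coefficient is even.

It follows that the map

$$\mu:\mathfrak m\tilde I\to W,\qquad\mu(\beta e_j)=c_j*\beta\quad(\beta\in\mathfrak m),$$

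commutes with the squares. Formula (6) gives

$$Sq^{2r+6}e_r=c_{r+3}e_r+c_{r+2}e_{r+1}+c_{r+1}e_{r+2}+c_re_{r+3}.$$

Since $x_r(h)=0$, identity (5) yields

$$\mu(Sq^{2r+6}e_r)=\delta\bigl(x_{r+1}(h)\,x_{r+2}(h)\bigr). \tag{7}$$

*Step 3: a relation among relations.* Let $\Phi$ be the free module over the Steenrod algebra on a generator $y$ of degree $2r$. If $q\equiv8\pmod{16}$, include a second generator $y'$ of degree $2r+8$. Define $\psi:\Phi\to\tilde I$ by $\psi y=e_r$ and $\psi y'=e_{r+4}$. Put

$$\Phi_0=\psi^{-1}(\mathfrak m\tilde I),\qquad\Phi_1=\sum_{i>0}Sq^i\Phi_0.$$

We claim that

$$Sq^{2r+6}y=Sq^{2q+8}y\in\Phi_1. \tag{8}$$

We use the congruence $Sq^{2i}e_j\equiv\binom{j-1}{i}e_{j+i}$ modulo $\mathfrak m\tilde I$. Below, $\varepsilon_c,\varepsilon'_c,\varepsilon''_c$ are coefficients whose values do not matter.

Suppose first that $16\mid q$. Then $Sq^{2q-8}y$ and $Sq^cy$ $(1\le c\le8)$ lie in $\Phi_0$. Since $\binom{2q-9}{16}$ is odd, we have the Adem relation

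$$Sq^{16}Sq^{2q-8}=Sq^{2q+8}+\sum_{c=1}^{8}\varepsilon_c\,Sq^{2q+8-c}Sq^c.$$

This proves (8).

Suppose next that $q\equiv8\pmod{16}$, and put $y''=Sq^{2q-16}y'$. Since $\binom{q+4}{12}$ is odd, $\psi y''\equiv e_{2q-3}$. Hence $\Phi_0$ contains

$$Sq^{2q}y+Sq^8y'',\qquad Sq^cy,\qquad Sq^cy''\qquad(1\le c\le4).$$

Apply $Sq^8$ to the first of these elements, and use the Adem relations

$$Sq^8Sq^{2q}=Sq^{2q+8}+\sum_{c=1}^4\varepsilon'_c\,Sq^{2q+8-c}Sq^c,\qquad Sq^8Sq^8=\sum_{c=1}^4\varepsilon''_c\,Sq^{16-c}Sq^c.$$

This again proves (8).

*Step 4: instability.* By hypothesis, $c_r$ lifts to $W$, and so does $c_{r+4}$ when $y'$ is present. Define a map of Steenrod modules $\chi:\Phi\to W$ by sending the generators to such lifts.

On $\Phi_0$, the maps $\chi$ and $\mu\psi$ have the same composite to $I$. So $\chi+\mu\psi$ sends $\Phi_0$ into the image of $\delta$. It therefore sends $\Phi_1$ into $\delta\bigl(\sum_{i>0}Sq^iH^*(Y)\bigr)$.

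Now $\chi y$ is a relative cohomology class of degree $2r$, so $Sq^{2r+6}\chi y=0$. The lemma follows from (7), (8) and the injectivity of $\delta$. $\square$

**Proof of Proposition 4.1, part 3, when $24\mid r-1$.** Put $q=r-1$. The ring $H^*(X;\mathbb F_2)$ is the exterior algebra on $u=x_{r+1}$ and $v=x_{r+2}$. By (2), $Sq^2u=v$, and all squares of positive degree take values in $\mathbb F_2v$.

The degree of $uv$ is $4r+4\le2d$. So Lemma 4.1 gives a graded ring homomorphism

$$\rho:H^*(Y;\mathbb F_2)\to H^*(X;\mathbb F_2)$$

which fixes $u,v$ and kills all other generators. These homomorphisms are compatible along the tower. We prove the following by induction on the length of the tower.

$(*)$ *Every morphism $h:Y\to V(n,f)$ with $f\le q$ satisfies $\rho x_{r+1}(h)=\rho x_{r+2}(h)=0$.*

This suffices, because a basis of $M$ would give a morphism $h:Y\to GL_{r+2}=V(r+2,0)$ with $\rho x_{r+1}(h)=u$.

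Assume $(*)$ for all earlier stages, if there are any. We first show that

$$\rho x_j(g_l)=0\qquad\text{for all }j\text{ and all }l\ge1. \tag{9}$$

For $j\le f_l$ this holds by definition. For $j>f_l$, degrees leave only $j\in\{r+1,r+2\}$ to consider. Then $f_l\le r+1$, and the hypothesis on the ranks gives $f_l\le q$. Now (4) and the induction hypothesis prove (9). By (2), (9) and the Cartan formula, $\rho$ commutes with the Steenrod squares.

Let $h$ be as in $(*)$. After increasing $n$ and projecting, we may assume that $f=q$, that $n\ge2r+3$, and that every $g_l$ with $l\ge1$ takes values in $GL_n$. By Lemma 4.1,

$$x_r(h)=\sum_{l\ge1}m_l\,x_r(g_l)$$

for some integers $m_l$. Replace $h$ by $\bigl(\prod_l g_l^{-m_l}\bigr)\cdot h$. By (3) and (9), this does not change the classes $\rho x_j(h)$, and now $x_r(h)=0$ integrally.

Suppose that $q\equiv8\pmod{16}$, and write $\lambda^q=\sum\lambda_i\gamma^i$. Since $J_4\mid q$, the numbers $\lambda_0,\dots,\lambda_3$ are integers. The denominator $s$ of $\lambda_4$ is even: the series $\lambda^{qs}$ is integral modulo $\gamma^5$, so $2880\mid qs$ by (1). Take $w=r+4$. The identity $t^q=\sum\lambda_i\gamma^{q+i}$ gives

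$$0=x_r(h)=\sum_{i=0}^3\lambda_i\kappa_{r+i}(h)+\lambda_4x_{r+4}(h).$$

By Lemma 4.2, $\lambda_4x_{r+4}(h)\in L$. By triangularity, an element of $L$ of pure weight $w$ is an integral combination of generators. Hence $x_{r+4}(h)\equiv0\pmod2$.

Lemma 4.4 therefore applies for both residues of $q$ modulo $16$. Write $\rho x_{r+1}(h)=\varepsilon u$. Applying $Sq^2$ gives $\rho x_{r+2}(h)=\varepsilon v$. By Lemma 4.4, $\varepsilon uv$ lies in $\sum_{i>0}Sq^iH^*(X;\mathbb F_2)=\mathbb F_2v$. So $\varepsilon=0$, which proves $(*)$. $\square$

### 4.4 Construction of the Rings

**Proof of Theorem 3.1, part 2.** If $T$ is empty, take $\mathcal A=k$. Otherwise we choose the following varieties over $k$, which we call *seeds*:

* for each finite run $\{a+1,\dots,b-1\}$, the variety $V(b,b-1)$ and the varieties $V(r+2,r)$ with $a<r<b-1$;
* for an infinite run beginning at $r$, the variety $G_r$.

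If $T$ is finite or cofinite, there are finitely many seeds, and we choose a finite $d$ satisfying the bounds of Proposition 4.1 for all of them. Otherwise we put $d=\infty$. We allow frame steps only of ranks outside $T$.

*The ring.* We define sets $\Lambda_0\subset\Lambda_1\subset\cdots$ recursively, starting with the set $\Lambda_0$ of seeds. Each later element will be a step over a ring $\mathcal B_\Sigma$, recorded together with the finite set $\Sigma$.

Call a finite subset of $\Lambda_\nu$ *closed* if, with each step, it contains the set recorded with that step. For closed $\Sigma$, let $\mathcal B_\Sigma$ be the $k$-algebra given by the variables and relations of the members of $\Sigma$. We obtain $\Lambda_{\nu+1}$ by adding all allowed steps over all these rings. Finally, put

$$\mathcal A=\varinjlim_\Sigma\mathcal B_\Sigma,$$

where $\Sigma$ ranges over the finite closed subsets of $\bigcup_\nu\Lambda_\nu$.

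Flat extension does not lower the height of an ideal, so a step remains a step after such an extension. Hence, for $\Sigma\subset\Sigma'$, the ring $\mathcal B_{\Sigma'}$ arises from $\mathcal B_\Sigma$ by tensoring with seeds and performing steps. Each of these extensions is smooth, its fibres are geometrically integral or empty, and its generic fibre is nonempty. It is therefore an inclusion of domains, and it extends each prime ideal to a prime ideal or the unit ideal. In particular, $\mathcal A$ is a domain and is flat over every $\mathcal B_\Sigma$.

*Ranks outside $T$.* An idempotent matrix over $\mathcal A$ is defined over some $\mathcal B_\Sigma$. If its rank is not in $T$, then a frame step supplies a basis of its image. Thus $T(\mathcal A)\subset T$.

*Ranks in $T$.* Suppose that the universal module of a seed $X$ becomes free over $\mathcal A$, or stably free in the case $X=G_r$. Then this already happens over some $\mathcal B_\Sigma$ with $X\in\Sigma$. The spectrum of $\mathcal B_\Sigma$ is a tower over $X\times X'$, where $X'$ is the product of the other seeds in $\Sigma$.

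Extend scalars to $\mathbb C$ and take the fibre over a general point of $X'(\mathbb C)$. By the theorem on fibre dimensions, each of the finitely many deleted sets meets this fibre in codimension greater than $d$, or not at all. The fibre is thus a tower over $X_{\mathbb C}$ with ranks outside $T$. This contradicts Proposition 4.1; admissibility is what allows us to apply part 2 of it.

Hence every finite run lies in $T(\mathcal A)$. So does an infinite run, since we may add free summands to a module which is not stably free. Therefore $T(\mathcal A)=T$.

*The Noetherian property.* Let $d<\infty$, let $\mathfrak p$ be a prime ideal of $\mathcal A$, and put $\mathfrak p_\Sigma=\mathfrak p\cap\mathcal B_\Sigma$. The height of $\mathfrak p_\Sigma$ is at most $d$, since otherwise a deletion step would give $1\in\mathfrak p$.

Choose $\Sigma$ for which this height is largest. For $\Sigma'\supset\Sigma$, the ideal $\mathfrak p_\Sigma\mathcal B_{\Sigma'}$ is a prime contained in $\mathfrak p_{\Sigma'}$, and its height is at least that of $\mathfrak p_\Sigma$. The two primes are therefore equal. So $\mathfrak p=\mathfrak p_\Sigma\mathcal A$ is finitely generated, and $\mathcal A$ is Noetherian by Cohen's theorem.

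The local homomorphism $(\mathcal B_\Sigma)_{\mathfrak p_\Sigma}\to\mathcal A_{\mathfrak p}$ is flat, and its closed fibre is a field. Hence $\mathcal A_{\mathfrak p}$ is regular of dimension at most $d$. $\square$

**Example 3.1 (continued).** Let $m$ be even, $T=\{m\}$, $k=\mathbb R$ and $\mathcal Z=0$. The only seed has coordinate ring

$$\mathbb R[\alpha_0,\dots,\alpha_m,\beta_0,\dots,\beta_m]\Big/\Bigl(\sum\alpha_i\beta_i-1\Bigr),$$

and we may take $d=m+1$. Put

$$P=\alpha_0^{-1}\begin{bmatrix}\alpha_1&\cdots&\alpha_m\end{bmatrix},\qquad C=\beta_0^{-1}\begin{bmatrix}\beta_1&\cdots&\beta_m\end{bmatrix}^t.$$

Then $(1+PC)^{-1}=\alpha_0\beta_0$, and $C$ stabilizes $P$. The graph of $P$ is isomorphic to the universal module, so $P$ has no right-coprime factorization over $\mathcal A$. Every stabilizable plant with any other number of inputs has one.

The ring $\mathcal A$ is a regular Noetherian domain of dimension at most $m+1$. This is within one of the least possible dimension. Indeed, $T(\mathcal A)=\{m\}$ makes every projective module stably free, so Bass's cancellation theorem forces a Noetherian example to have dimension at least $m$.

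## 5 Concluding Remarks

We have classified, for complex algebras, the sets of numbers of inputs at which right-coprime factorizability can fail. For general commutative rings, we have shown that the even numbers form the unique minimal set on which it can be tested. Consequently, no extension of Mori's condition which detects failures only at boundedly many inputs can characterize doubly coprime factorizability, even among regular Noetherian domains.

Two questions are not settled here. First, every admissible set is realized over $\mathbb Q$ and $\mathbb R$, but we have proved the necessity of the condition on runs of length at least two only for rings containing an algebraically closed field of characteristic zero. That restriction enters only through Proposition 3.1. Second, our rings are direct limits, and we have not determined which admissible sets occur for finitely generated algebras.

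## References

1. V. Anantharam, On stabilization and the existence of coprime factorizations, *IEEE Trans. Automat. Control* 30 (1985).
2. M. F. Atiyah and F. Hirzebruch, Vector bundles and homogeneous spaces, *Proc. Sympos. Pure Math.* 3 (1961).
3. M. F. Atiyah and J. A. Todd, On complex Stiefel manifolds, *Proc. Cambridge Philos. Soc.* 56 (1960).
4. J. M. Boardman and B. Steer, On Hopf invariants, *Comment. Math. Helv.* 42 (1967).
5. E. H. Brown and F. P. Peterson, Whitehead products and cohomology operations, *Quart. J. Math.* 15 (1964).
6. L. Claborn, Every abelian group is a class group, *Pacific J. Math.* 18 (1966).
7. P. Deligne, Théorie de Hodge III, *Publ. Math. IHÉS* 44 (1974).
8. S. Gant, The nonexistence of sections of Stiefel varieties and stably free modules, arXiv:2509.07263.
9. S. Gant and B. Williams, Motivic homotopy groups of spheres and free summands of stably free modules, arXiv:2510.10033.
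10. K. Mori, Feedback stabilization over commutative rings with no right-/left-coprime factorizations, arXiv:math/9908088.
11. K. Mori and K. Abe, Feedback stabilization over commutative rings: further study of the coordinate-free approach, *SIAM J. Control Optim.* 39 (2001).
12. A. Quadrat, A lattice approach to analysis and synthesis problems, *Math. Control Signals Systems* 18 (2006).
13. M. Raynaud, Modules projectifs universels, *Invent. Math.* 6 (1968).
14. V. R. Sule, Feedback stabilization over commutative rings: the matrix case, *SIAM J. Control Optim.* 32 (1994).
15. U. Suter, Die Nicht-Existenz von Schnittflächen komplexer Stiefel-Mannigfaltigkeiten, *Math. Z.* 113 (1970).
16. A. S. Merkurjev, Simple algebras and quadratic forms, *Izv. Akad. Nauk SSSR Ser. Mat.* 55 (1991).
17. I. M. James, *The Topology of Stiefel Manifolds*, Cambridge University Press, 1976.
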